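# Boosting is Both Robust and Efficient Exactly When the Gaussian Width is Finite

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor trained once on source data is often used to estimate many targets. Bruns-Smith, Xie and Feller (2025) showed that one ridge boosting step makes such a predictor both multiaccurate and semiparametrically efficient, provided that the Riesz representers of the targets lie in an RKHS ball and the initial predictor is very accurate. They asked how far this extends. For bounded outcomes, and covariates with a bounded but unknown density, we give an exact answer. One predictor can be multiaccurate at the root-$n$ rate and efficient for every target if and only if the class of representers has finite Gaussian width. The same condition is necessary for root-$n$ multiaccuracy alone, so efficiency is free whenever such robustness is possible. The class need not be Donsker or even pregaussian, the regression function is arbitrary, and the initial predictor need not be consistent. Our estimator is a transductive form of ridge boosting. The change is needed: even on an RKHS ball, ordinary ridge boosting of a consistent predictor can have error $n^{-1/3-o(1)}$ for every sequence of penalties.

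## 1 Introduction

There are two natural demands on a regression estimate that will be plugged into many estimands. Robustness asks that its worst error over the estimands be small. Efficiency asks that each plug-in estimate attain its own variance bound. Bruns-Smith, Xie and Feller (2025), henceforth BXF, showed that boosting an initial predictor once with kernel ridge regression can meet both demands. Their theorem covers Riesz representers in a ball of a reproducing kernel Hilbert space (RKHS). Its formal statement requires the initial predictor to have $L_2$ error $o_P(n^{-1/2})$. They leave the existence of a more general result open.

We determine exactly when the two demands can be met together. Fix a reference law $\mu$ for the covariates, such as the uniform law on a cube, and allow any source distribution with a bounded $\mu$-density. For a class $\mathcal A$ of Riesz representers, we prove that three statements are equivalent:

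- $\mathcal A$ has finite Gaussian width.
- Multiaccuracy over $\mathcal A$ is achievable at the root-$n$ rate.
- One predictor achieves that rate and is efficient for every target in $\mathcal A$.

Nothing is assumed about the regression function beyond boundedness, and the initial predictor may be identically zero.

This threshold lies strictly beyond the reach of uniform central limit theorems. It admits classes on which the uniform law of large numbers fails, and classes on which the limiting Gaussian process is discontinuous. For Donsker classes, including the RKHS balls of BXF, a simpler version of the estimator needs no reference law. For general classes we show that the reference law cannot be dropped.

The estimator solves a ridge-type problem for the predictions at a set of unlabeled points that includes the query point. Its penalty uses each function in a dictionary twice. One copy has full weight and a tolerance, and controls the worst-case error. The other has a small weight and no tolerance, and yields efficiency.

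**Paper organization.** Section 2 sets up the problem. Section 3 introduces the estimator and states the main results. Section 4 gives two counterexamples, and Section 5 discusses limitations. All proofs are in the Appendix.

### 1.1 Related literature

**Multiaccuracy:** The criterion is due to Hébert-Johnson et al. (2018) and Kim et al. (2019). Kim et al. (2022) applied it to unknown covariate shifts. Hu et al. (2022) relate its sample complexity to metric entropy. For related and stronger criteria, Okoroafor et al. (2025) obtain errors nearly linear in a Rademacher complexity, and Noarov and Roth (2026) obtain near-optimal deterministic predictors for finite test families. These results bound the size of the error and do not give efficiency. Bartl and Mendelson (2025) use generic chaining to estimate a family of means at a Gaussian-width rate. Our Theorem 1 is similar in spirit, but all our estimates must come from one predictor integrated against an unknown distribution.

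**Efficient plug-in estimators:** Bickel and Ritov (2003) asked when one function estimate is efficient for many functionals. Constructions include the undersmoothed highly adaptive lasso (van der Laan et al., 2023), data-adaptive sieves (Qiu et al., 2021) and kernel debiased plug-in estimation (Cho et al., 2024). These works and BXF give sufficient conditions, involving smoothness, Donsker conditions or rates for a remainder. For smooth densities, Giné and Nickl (2008) prove central limit theorems over pregaussian classes that are not Donsker. Liu et al. (2017) and Newey and Robins (2018) treat a complementary problem, in which smoothness of the regression function compensates for roughness of a single representer.

**Ideas that we borrow:** Our penalty level, and the comparison argument used to analyze it, follow Hirshberg and Wager (2021). They balance a Donsker class of regression errors for one target, and we exchange those two roles. Adding the query point to the design goes back to Vovk (2001) and Azoury and Warmuth (2001). Combining forward and reverse martingales with suffix averaging is due to Aden-Ali et al. (2023), who treat a scalar loss. Our version for a supremum also uses a symmetrization argument of Rakhlin et al. (2011) and a comparison for multiplicative systems (Jakubowski and Kwapień, 1979). The dictionary comes from Talagrand (1987).

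## 2 Problem setup: One predictor, many targets

### 2.1 Notation

We observe $n$ independent copies of $(X,Y)\sim P$, where the covariate space has a countably generated $\sigma$-field. Let $\gamma_0(x)=\mathbb E[Y\mid X=x]$. We write $P[\cdot]$ and $\mathbb P_n[\cdot]$ for population and sample means, and $\|\cdot\|$ for the $L_2(P)$ norm. The letter $C$ denotes absolute constants. With independent uniform signs $\sigma_i$, the Rademacher complexity of a class $\mathcal D$ is
$$\mathfrak R_N(\mathcal D)=\mathbb E\sup_{c\in\mathcal D}\Big|\frac1N\sum_{i=1}^N\sigma_ic(X_i)\Big|.$$

As in BXF, outcomes and initial predictions are bounded.

**Assumption 1 (Boundedness).** $Y$ and the initial predictor $\hat\gamma_{\rm init}$ take values in $[-1,1]$.

Assumption 1 holds throughout. Given a probability measure $\mu$, let $\mathcal P(\mu)$ be the set of laws $P$ whose covariate marginal $P_X$ has a bounded $\mu$-density. Neither the density nor its bound is known.

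### 2.2 Robustness and efficiency

A target is $\theta_\alpha(\gamma_0)$, where $\theta_\alpha(f)=P[\alpha f]$ is a linear functional with Riesz representer $\alpha$. Under covariate shift, for instance, $\theta_\alpha(f)=\mathbb E_Q[f(X)]$ and $\alpha=dQ/dP_X$. At training time we know only a class $\mathcal A$ that contains $\alpha$.

**Definition 1 (Multiaccuracy error).**
$$\mathrm{MAE}_{\mathcal A}(f)=\sup_{\alpha\in\mathcal A}|P[\alpha(Y-f)]|=\sup_{\alpha\in\mathcal A}|\theta_\alpha(f)-\theta_\alpha(\gamma_0)|.$$

**Definition 2 (Efficiency).** A predictor $\hat\gamma$ is efficient for $\alpha$ at $P$ if
$$\Delta_n(\alpha):=\sqrt n\big\{\theta_\alpha(\hat\gamma)-\theta_\alpha(\gamma_0)-\mathbb P_n[\alpha(Y-\gamma_0)]\big\}\to0\quad\text{in probability}.$$

Here $\alpha(Y-\gamma_0)$ is the efficient influence function when the functional is given. Corollary 1 treats functionals that are themselves estimated by sample means.

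### 2.3 Measuring the size of the target class

Let $W$ be the centered Gaussian process on $L_2(\mu)$ with covariance $\int fg\,d\mu$. The **Gaussian width** of $\mathcal A\subset L_2(\mu)$ is
$$w_\mu(\mathcal A)=\sup_{F\subset\mathcal A\text{ finite}}\mathbb E\max_{\alpha\in F}|W(\alpha)|.$$
The class is **pregaussian** if $W$ has a version with bounded, uniformly continuous paths on $\mathcal A$. For $L_2$-bounded classes, Donsker implies pregaussian, which implies finite width. Examples 2 and 3 show that neither implication reverses.

**Example 1 (Donsker classes):** These include balls of separable RKHSs with bounded kernels, bounded VC-subgraph classes, and their convex hulls. Thus they include bounded trees of fixed depth, and clipped ReLU networks of fixed architecture with all weights free.

**Example 2 (Shifts on small sets):** Let $\mu$ be uniform on $[0,1]$. Take the indicators of all unions of $k$ disjoint intervals of length at most $2^{-k}$, for all $k$. This class shatters every finite set, so $\mathfrak R_N\ge1/2$ for all $N$ under $\mu$. Lévy's modulus of continuity shows that it is nevertheless pregaussian.

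**Example 3 (Sparse shifts in many covariates):** Let $\mu$ be uniform on $\{\pm1\}^{\mathbb N}$, and take the density ratios
$$\mathcal A=\Big\{1+\sum_j\beta_jx_j:\ \sum_j|\beta_j|\sqrt{\log(j+2)}\le1\Big\}.$$
For independent standard normals $g_j$, the sequence $|g_j|/\sqrt{\log(j+2)}$ has an integrable supremum but does not tend to zero. Hence $\mathcal A$ has finite width and is not pregaussian. By the Baire category theorem, applied in the weighted $\ell_1$ space, $\mathcal A$ is not even contained in the linear span of countably many pregaussian classes.

## 3 Transductive ridge boosting is robust and efficient whenever this is possible

### 3.1 Transductive ridge boosting

**Setup.** We use the following form of the majorizing measure theorem. Put $\ell_j=\log(j+2)$.

**Lemma 1 (Talagrand, 1987, Theorems 2 and 3).** *Suppose $0<w_\mu(\mathcal A)<\infty$. There are $h_1,h_2,\ldots\in L_2(\mu)$ such that every $\alpha\in\mathcal A$ equals $\sum_ja_jh_j$ in $L_2(\mu)$ with $\sum_j|a_j|\le1$, and such that*
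$$s_j:=\|h_j\|_{L_2(\mu)},\qquad \kappa_j:=s_j\sqrt{\ell_j},\qquad\kappa:=\sup_j\kappa_j$$
*satisfy $\kappa\le Cw_\mu(\mathcal A)$. If $\mathcal A$ is pregaussian, it has such a representation with $\kappa_j\to0$.*

We interleave this sequence with $w_\mu(\mathcal A)e_j/j$, where $(e_j)$ is an orthonormal basis of $L_2(\mu)$, and delete zero terms. The stated properties persist, and the span is now dense. We call the result a *dictionary*.

Discard at most seven observations so that $n=4N$ with $N$ even, and split the sample into four equal folds. The folds rotate cyclically through four roles:

- The *initial* fold is used to fit $\hat\gamma_{\rm init}$. Its sample mean is $\mathbb P_{\rm init}$.
- The *residual* fold gives $\hat b(c)=\mathbb P_{\rm res}[c(Y-\hat\gamma_{\rm init})]$.
- The *design* fold supplies covariates $X_1,\dots,X_N$.
- The *hold-out* fold is used only in Corollary 1.

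The estimator takes a family $\mathcal C$ of auditing functions, each with a tolerance $\tau(c)\ge0$. Given a dictionary, define
$$c_j=h_j\mathbf 1\big\{|h_j|\le s_j\sqrt{N/\ell_j}\big\},\qquad \tau_j=168\sqrt{(s_j^2+\mathbb P_{\rm init}[c_j^2])\,\ell_j/N}.$$
The **dictionary auditors** are the $c_j$ with tolerance $\tau_j$, together with the $c_j/j$ with tolerance zero.

**Estimator.** For points $x_1,\dots,x_t$ and a vector of predictions $f\in\mathbb R^t$, let
$$d_t(f;c)=\frac1t\sum_{i=1}^tc(x_i)\{f_i-\hat\gamma_{\rm init}(x_i)\}-\hat b(c),\qquad \Psi_t(f)=\sup_{c\in\mathcal C}\big(|d_t(f;c)|-\tau(c)\big)_+ .$$
The boosting step is the strictly convex problem
$$\min_{f\in[-2,2]^t}\ \frac1t\sum_{i=1}^t\{f_i-\hat\gamma_{\rm init}(x_i)\}^2+n\,\Psi_t(f)^2.\tag{1}$$
Let $f_t(x)$ be the last coordinate of its solution at the points $X_1,\dots,X_{t-1},x$. Average $f_t(x)$ over $t\in T=\{N/2+1,\dots,N\}$ and over all orderings of the design fold. This gives $\hat\gamma^{(k)}(x)$ for rotation $k$. The final predictor is $\hat\gamma=\frac14\sum_{k=1}^4\hat\gamma^{(k)}$.

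**Remark 1 (Relation to ridge boosting).** Let $\mathcal C$ be an RKHS unit ball with feature map $\phi$, set all tolerances to zero, and drop the box constraint. The solution of (1) is then
$$f_i=\hat\gamma_{\rm init}(x_i)+\big\langle\phi(x_i),(\hat\Sigma+n^{-1}I)^{-1}\hat b(\phi)\big\rangle,\qquad\hat\Sigma=\frac1t\sum_i\phi(x_i)\otimes\phi(x_i).$$
This is a ridge boosting step whose Gram operator is computed from separate points, including the query.

### 3.2 Transductive ridge boosting is multiaccurate at the optimal rate

Problem (1) controls the predictions only at the design points. The next result transfers this control to the population, with no logarithmic loss. Fix a rotation and an ordering. Let $\hat f^{(t)}$ solve (1) at $X_1,\dots,X_t$, let $\mathbb P_t$ denote the mean over those points, and put
$$D(c)=\frac2N\sum_{t\in T}\Big\{P[c(f_t-\gamma_0)]-\mathbb P_t[c(\hat f^{(t)}-\gamma_0)]\Big\}.$$

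**Proposition 1.** *For every countable class $\mathcal D\subset L_2(P_X)$ and every $c\in L_2(P_X)$,*
$$\mathbb E\sup_{c'\in\mathcal D}|D(c')|\le36\,\mathfrak R_N(\mathcal D),\qquad \mathbb E D(c)^2\le\frac8N\max_{t\in T}\mathbb E\,\mathbb P_t[c^2(\hat f^{(t)}-\gamma_0)^2].$$

Applying this to the truncated dictionary gives a bound in terms of the Gaussian width alone.

**Theorem 1.** *Use the dictionary auditors. If $dP_X/d\mu\le B$, then for every initial predictor,*
$$\mathbb E\,\mathrm{MAE}_{\mathcal A}(\hat\gamma)\le\frac{CB\kappa+2}{\sqrt n},$$
*where one may take $\kappa\le Cw_\mu(\mathcal A)$. Conversely, for every $\mathcal A\subset L_2(\mu)$ and every sequence of predictors $\tilde\gamma_n$,*
$$\liminf_{n\to\infty}\sqrt n\sup_{P:\,P_X=\mu}\mathbb E\,\mathrm{MAE}_{\mathcal A}(\tilde\gamma_n)\ge w_\mu(\mathcal A).$$

In Example 2 this gives a root-$n$ rate, although the Rademacher complexity of $\mathcal A$ does not tend to zero.

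### 3.3 Transductive ridge boosting is semiparametrically efficient

The initial predictor must have a limit, but that limit need not be $\gamma_0$.

**Assumption 2 (Stability).** $\mathbb E\|\hat\gamma_{\rm init}-\bar\gamma\|^2\to0$ for some fixed function $\bar\gamma$.

#### 3.3.1 Main result: An exact characterization

**Theorem 2.** *For $\mathcal A\subset L_2(\mu)$, the following are equivalent.*

*(a) $w_\mu(\mathcal A)<\infty$.*

*(b) Some sequence of predictors satisfies $\sup_{P:\,P_X=\mu}\mathbb E\,\mathrm{MAE}_{\mathcal A}=O(n^{-1/2})$.*

*(c) Some sequence of predictors, at every $P\in\mathcal P(\mu)$, satisfies $\mathrm{MAE}_{\mathcal A}=O_P(n^{-1/2})$ and is efficient for every $\alpha\in\mathcal A$.*

*When they hold, transductive ridge boosting with the dictionary auditors satisfies*
$$\mathbb E\|\hat\gamma-\gamma_0\|^2\to0\qquad\text{and}\qquad\mathbb E|\Delta_n(\alpha)|\to0\quad\text{for all }\alpha\in\mathcal A,$$
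*at every $P\in\mathcal P(\mu)$ at which Assumption 2 holds.*

*If $\mathcal A$ is pregaussian and the dictionary has $\kappa_j\to0$, then in addition $\sqrt n\{\theta_\alpha(\hat\gamma)-\theta_\alpha(\gamma_0)\}$ converges weakly in $\ell^\infty(\mathcal A)$ to the tight centered Gaussian process with covariance $P[\alpha\alpha'(Y-\gamma_0)^2]$.*

The choice $\hat\gamma_{\rm init}=0$ always satisfies Assumption 2. The necessity of (a) holds even if each target is given its own estimator, with $\alpha$ and $P_X$ known. Insisting on a single predictor therefore excludes no class of targets.

#### 3.3.2 Donsker classes need no reference law

In the next result we audit $\mathcal A$ itself with zero tolerance. Assume that $\sup_\alpha\|\alpha\|<\infty$ and that $\sup_\alpha|\alpha(x)|<\infty$ for each $x$. For measurability, assume also that every member of $\mathcal A$ is the limit, pointwise and in $L_2(P)$, of a sequence from a fixed countable subclass.

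**Theorem 3.** *With these auditors, $\mathbb E\,\mathrm{MAE}_{\mathcal A}(\hat\gamma)\le60\,\mathfrak R_N(\mathcal A)+2/\sqrt n$. Suppose further that $\mathcal A$ is $P$-Donsker, that Assumption 2 holds, and that $\gamma_0-\bar\gamma$ lies in the closed linear span of $\mathcal A$. Then $\mathbb E\sup_{\alpha\in\mathcal A}|\Delta_n(\alpha)|\to0$.*

In the setting of BXF, this replaces the initial rate $o_P(n^{-1/2})$ by consistency. If the RKHS is dense in $L_2(P_X)$, consistency is not needed either.

#### 3.3.3 Estimated functionals

Suppose that $\theta_\alpha(f)=\mathbb E[m(f,X)]$ with $m$ linear in $f$. Let $\hat\theta$ be the mean of $m(\hat\gamma^{(k)},X_i)$ over the hold-out fold of rotation $k$, averaged over $k$. We impose the mean-square continuity condition of Chernozhukov et al. (2023).

**Corollary 1.** *Under the conditions for efficiency in Theorem 2 or 3, suppose that $\mathbb E[m(f,X)^2]\le K\|f\|^p$ for some $K,p>0$ and all $|f|\le3$. Then*
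$$\sqrt n\{\hat\theta-\theta_\alpha(\gamma_0)\}\rightsquigarrow\mathcal N(0,V^*),\qquad V^*=\operatorname{Var}m(\gamma_0,X)+P[\alpha^2(Y-\gamma_0)^2],$$
*which is the semiparametric efficiency bound.*

**Remark 2 (Confidence intervals).** Run the procedure on a fixed number $J\ge2$ of disjoint, equal batches. The $J$ estimates are independent and asymptotically normal, and their mean is still efficient. If $V^*>0$, the $t$-interval with $J-1$ degrees of freedom is asymptotically exact (Ibragimov and Müller, 2010). No representer has to be estimated.

## 4 Counterexamples

### 4.1 Ordinary ridge boosting is not enough

The BXF estimator adds to $\hat\gamma_{\rm init}$ the minimizer of $\sum_i\{Y_i-\hat\gamma_{\rm init}(X_i)-g(X_i)\}^2+\lambda\|g\|_{\mathcal H}^2$. A large penalty leaves regularization bias. A small penalty creates a bias from the estimated Gram matrix, of the kind studied by Newey and Robins (2018). There may be no penalty that avoids both.

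**Proposition 2.** *There are a law $P$, a bounded kernel, two representers in its unit ball, and deterministic initial predictors with $\|\hat\gamma_{\rm init}-\gamma_0\|_\infty\to0$, with the following property. For every deterministic sequence $\lambda_n>0$, along a subsequence, ridge boosting misses one of the two targets by at least $n^{-1/3-o(1)}$ with probability at least $1/2-o(1)$.*

### 4.2 The reference law cannot be dropped

One might hope that finite width under the unknown $P_X$ would suffice in Theorem 2. It does not.

**Proposition 3.** *There are a uniformly bounded class $\mathcal A$ and a family of laws $P$, each with $w_{P_X}(\mathcal A)<\infty$, such that no uniformly bounded sequence of predictors is efficient for all $\alpha\in\mathcal A$ at all of these laws.*

## 5 Conclusion

Finite Gaussian width is necessary for root-$n$ multiaccuracy, and it is sufficient for root-$n$ multiaccuracy together with efficiency for every target. This is a statistical result, and we have not run experiments. The estimator solves convex programs for each query, and a general dictionary may require exponentially many auditors. Outcomes must be bounded. The efficiency statement is asymptotic at each fixed $P$. Finally, the continuity condition in Corollary 1 excludes sample averages of derivatives of the predictor. A fast implementation for specific classes would be a useful next step.

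## Appendix A: Proofs

We work with one rotation and one ordering. All such choices have the same law, so bounds on expected norms pass to $\hat\gamma$ by the triangle inequality. Limits involving $t$ are taken along an arbitrary sequence $t=t_n\in T$, and so hold uniformly over $T$. A function passed to $d_t$ or $\Psi_t$ is evaluated at $X_1,\dots,X_t$.

### A.1 Proof of Proposition 1

Condition on the initial and residual folds. By monotone convergence we may take $\mathcal D$ finite. Write $\varphi(x)=(c(x))_{c\in\mathcal D}$ and define
$$g_t=f_t-\gamma_0,\qquad U_t=\varphi(X_t)g_t(X_t),\qquad V_t=\mathbb P_t[\varphi(\hat f^{(t)}-\gamma_0)].$$
Then $|g_t|\le3$, and
$$\frac N2D=\sum_{t\in T}(U_t-V_t)-\sum_{t\in T}(U_t-P[\varphi g_t]).\tag{2}$$

**The forward sum.** The function $g_t$ depends only on $X_1,\dots,X_{t-1}$. For fixed $|g|\le3$ and a convex Lipschitz function $F$,
$$\mathbb EF\big(\varphi(X)g(X)-P[\varphi g]\big)\le\mathbb EF\big(2\sigma\varphi(X)g(X)\big)\le\mathbb EF\big(6\sigma\varphi(X)\big).$$
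The first inequality is symmetrization. The second holds because $a\mapsto\mathbb E_\sigma F(a\sigma y)$ is even and convex.

Use this to replace the terms of the second sum in (2), from last to first, by independent copies of $6\sigma\varphi(X)$. At each step, condition on the earlier observations and on the copies already inserted. The expected maximum norm of that sum is therefore at most $6N\mathfrak R_N(\mathcal D)$.

**The reverse sum.** Randomly reordering the design points preserves their law. We may thus condition on their values $x_1,\dots,x_N$ and generate the order with independent standard exponential clocks $E_1,\dots,E_N$. The first clock to ring takes position $N$, the second takes position $N-1$, and so on. Let $S(s)=\{i:E_i\ge s\}$.

The solution of (1) is unique, so it is equivariant under permutations of the points. If $i\in S(s)$ and $|S(s)|>N/2$, let $H_i(s)$ be the prediction assigned to $i$ by (1) at the points indexed by $S(s)$, minus $\gamma_0(x_i)$. Otherwise let $H_i(s)=0$. These processes are predictable and bounded by $3$. Hence
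$$\xi_i(s)=H_i(E_i)\mathbf 1\{E_i\le s\}-\int_0^sH_i(u)\,du$$
are martingales of finite variation with no common jumps.

Let $G_t$ be the time spent with $|S(s)|=t$. It has mean $1/t$ and is independent of the order. Moreover,
$$\sum_i\varphi(x_i)\xi_i(\infty)=\sum_{t\in T}(U_t-tG_tV_t).$$
The first sum in (2) is the conditional expectation of this vector given the order. By Jensen's inequality, it suffices to bound this vector.

Put $\zeta=\sum_{t\in T}G_t$, so that $\mathbb E\zeta\le1$. For an integer $l\ge0$, let $\delta_i=\xi_i(l+1)-\xi_i(l)$. Then $|\delta_i|\le6$, and all $\delta_i$ vanish unless $\zeta>l$. Condition on the history up to time $l$. By integration by parts, a product of bounded finite-variation martingales without common jumps is a martingale. Therefore $\mathbb E\prod_{i\in I}\delta_i=0$ for every nonempty set $I$.

Given the clocks, draw independent signs $\sigma_i$ with means $\delta_i/6$. After averaging over the clocks beyond time $l$, every product of distinct signs has mean zero. The signs are thus independent and uniform. Jensen's inequality gives
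$$\mathbb E\Big\|\sum_i\delta_i\varphi(x_i)\Big\|_\infty\le6\Pr(\zeta>l)\,\mathbb E\Big\|\sum_i\sigma_i\varphi(x_i)\Big\|_\infty.$$
Since $\sum_{l\ge0}\Pr(\zeta>l)\le2$, the first sum in (2) has expected norm at most $12N\mathfrak R_N(\mathcal D)$. This proves the first claim.

**Second moments.** Take $\mathcal D=\{c\}$. The terms $U_t-P[cg_t]$ are forward martingale differences. The terms $U_t-V_t$ are martingale differences as positions $N,N-1,\dots$ are revealed. Each sum in (2) therefore has second moment at most $\sum_t\mathbb EU_t^2$. By exchangeability, $\mathbb EU_t^2=\mathbb E\,\mathbb P_t[c^2(\hat f^{(t)}-\gamma_0)^2]$, which gives the second claim. ∎

### A.2 A general criterion for efficiency

Write $r=\gamma_0-\hat\gamma_{\rm init}$, and define the centered process
$$Z_t(c)=(\mathbb P_{\rm res}-P)[c(Y-\hat\gamma_{\rm init})]-(\mathbb P_t-P)[cr].$$
Then
$$d_t(f;c)=\mathbb P_t[c(f-\gamma_0)]-Z_t(c).\tag{3}$$
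Both multipliers in $Z_t$ are bounded by $2$, and $t>N/2$. Independence, symmetrization and contraction give
$$\mathbb EZ_t(c)^2\le48\|c\|^2/n,\qquad\mathbb E\sup_{c\in\mathcal D}|Z_t(c)|\le12\,\mathfrak R_N(\mathcal D).\tag{4}$$
For $\bar f=\frac2N\sum_{t\in T}f_t$, equation (3) yields
$$P[c(\bar f-\gamma_0)]=D(c)+\frac2N\sum_{t\in T}\big\{d_t(\hat f^{(t)};c)+Z_t(c)\big\}.\tag{5}$$
By Proposition 1 and (4),
$$\mathbb E\sup_{c\in\mathcal D}|P[c(\hat\gamma-\gamma_0)]|\le48\,\mathfrak R_N(\mathcal D)+\max_t\mathbb E\sup_{c\in\mathcal D}|d_t(\hat f^{(t)};c)|.\tag{6}$$
Comparing the objective (1) with its value at $\gamma_0$ gives $\Psi_t(\hat f^{(t)})\le2/\sqrt n+\Psi_t(\gamma_0)$. Hence
$$\psi_n:=\max_t\mathbb E\Psi_t(\hat f^{(t)})\le2/\sqrt n+12\,\mathfrak R_N(\mathcal C).\tag{7}$$

**Lemma 2.** *Let the auditors be deterministic and possibly dependent on $n$, with tolerances determined by the initial fold. Let $\mathcal A_0\subset L_2(P_X)$ be fixed. Suppose that Assumption 2 and the following conditions hold.*

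*(C1) $\mathfrak R_N(\mathcal C)\to0$. Each auditor $c$ is paired with a function $\bar c$, such that $\sup_cP|c-\bar c|\to0$ and $\sup_c\|\bar c\|\le S$ for a constant $S$.*

*(C2) With $\Pi$ ranging over finite-rank orthogonal projections in $L_2(P_X)$,*
$$\inf_\Pi\limsup_n\sqrt n\,\mathbb E\sup_{c\in\mathcal C}\big(|Z_t(c-\Pi\bar c)|-\tau(c)\big)_+=0.$$

*(C3) For each $a\in\mathcal A_0$ there are a constant $K_a>0$ and zero-tolerance auditors $c_a$ with $\sqrt n\,P|a-K_ac_a|\to0$.*

*(C4) $\gamma_0-\bar\gamma$ lies in the closed linear span of $\mathcal A_0$.*

*Then $\sqrt n\,\psi_n\to0$, $\mathbb E\|\hat\gamma^{(k)}-\gamma_0\|^2\to0$, and $\mathbb E|\Delta_n(a)|\to0$ for each $a\in\mathcal A_0$.*

*Proof.* **Step 1: A small perturbation of $\gamma_0$ has a small penalty.** Fix $\varepsilon>0$. Choose $\Pi$ for which the limit superior in (C2) is at most $\varepsilon$, and let $e_1,\dots,e_d$ be an orthonormal basis of its range. Put $z=(Z_t(e_l))_{l\le d}$ and $\Omega=\{\sqrt n|z|_2\le M\}$. For bounded functions $\tilde e_l$, define
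$$u=\mathbf 1_\Omega\sum_lz_l\tilde e_l.$$
Then $\|u\|_\infty$ is at most a constant times $n^{-1/2}$.

We compare $\mathbb P_t[cu]$ with $Z_t(\Pi\bar c)=\sum_lz_lP[\bar ce_l]$. On $\Omega^c$ their difference is at most $S|z|_2\le S\sqrt n|z|_2^2/M$. Thus, by (4),
$$\sqrt n\,\mathbb E\sup_c|\mathbb P_t[cu]-Z_t(\Pi\bar c)|\le\frac{48Sd}M+M\sum_l\mathbb E\sup_c\big|\mathbb P_t[c\tilde e_l]-P[\bar ce_l]\big|.$$
By (C1), symmetrization and contraction, the last term has limit superior at most $MS\sum_l\|\tilde e_l-e_l\|$. Choose $M$ large, and then choose each $\tilde e_l$ close to $e_l$. By (3),
$$\limsup_n\sqrt n\,\mathbb E\Psi_t(\gamma_0+u)\le2\varepsilon.$$

**Step 2: The solution is consistent and has a small penalty.** For large $n$, the vector $\gamma_0+u$ is feasible in (1). Expanding both objective values around $\gamma_0$ gives
$$\mathbb P_t[(\hat f^{(t)}-\gamma_0)^2]+n\Psi_t(\hat f^{(t)})^2\le n\Psi_t(\gamma_0+u)^2+5\|u\|_\infty+2\big|\mathbb P_t[r(\hat f^{(t)}-\gamma_0)]\big|.\tag{8}$$
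For $a\in\mathcal A_0$, condition (C3) gives
$$\mathbb E|d_t(\hat f^{(t)};a)|\le K_a\psi_n+5P|a-K_ac_a|=K_a\psi_n+o(n^{-1/2}).\tag{9}$$
For $a$ in the linear span of $\mathcal A_0$, equation (3) gives
$$\big|\mathbb P_t[r(\hat f^{(t)}-\gamma_0)]\big|\le3\mathbb P_t|r-a|+|d_t(\hat f^{(t)};a)|+|Z_t(a)|.$$
The last two terms tend to zero in mean, by (4), (7) and (9). By Assumption 2 and (C4), the limiting mean of the first can be made arbitrarily small through the choice of $a$. So the last term of (8) tends to zero in mean.

Now take square roots in (8), take expectations, and let $\varepsilon\to0$. Since the predictions are bounded, we obtain
$$\sqrt n\,\psi_n\to0,\qquad\mathbb E\,\mathbb P_t[(\hat f^{(t)}-\gamma_0)^2]\to0.$$
By exchangeability, the second quantity equals $\mathbb E\|f_t-\gamma_0\|^2$. This proves consistency.

**Step 3: The expansion.** Fix $a\in\mathcal A_0$. For every $L>0$,
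$$\mathbb E\,\mathbb P_t[a^2(\hat f^{(t)}-\gamma_0)^2]\le L^2\,o(1)+9P[a^2\mathbf 1\{|a|>L\}].$$
Proposition 1 therefore gives $\mathbb E|D(a)|=o(n^{-1/2})$. By (9), the terms $d_t(\hat f^{(t)};a)$ in (5) are also $o(n^{-1/2})$ in mean.

Replacing $\hat\gamma_{\rm init}$ by $\bar\gamma$ changes $Z_t(a)$ by a variable with second moment at most $3N^{-1}\mathbb E P[a^2(\hat\gamma_{\rm init}-\bar\gamma)^2]$. This is $o(1/n)$ by the same truncation. Hence, up to $o(n^{-1/2})$ in mean,
$$P[a(\bar f-\gamma_0)]=(\mathbb P_{\rm res}-P)[a(Y-\bar\gamma)]-\frac2N\sum_{t\in T}(\mathbb P_t-P)[a(\gamma_0-\bar\gamma)].$$
Averaging over orderings turns $\mathbb P_t$ into the mean over the design fold. Averaging over rotations turns both fold means into $\mathbb P_n$. The terms in $\bar\gamma$ cancel, leaving $\mathbb P_n[a(Y-\gamma_0)]$. ∎

### A.3 Bounds for the dictionary auditors

Let $dP_X/d\mu\le B$, so that $B\ge1$. Write
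$$\bar\kappa_J=\sup_{j>J}\kappa_j,\qquad q_j^2=s_j^2+P[c_j^2],\qquad\rho_j=q_j\sqrt{\ell_j/N}\le\kappa_j\sqrt{2B/N}.$$

**Lemma 3.**

*(i) $P|h_j-c_j|\le B\kappa_j/\sqrt N$. For fixed $j$, it is $o(n^{-1/2})$.*

*(ii) For $J\ge0$, $\ \mathfrak R_N(\{c_j\}_{j>J})+\mathbb E\sup_{j>J}\tau_j\le C\bar\kappa_J\sqrt{B/N}$.*

*(iii) If $g$ is deterministic, $|g|\le s_j\sqrt{N/\ell_j}$ and $\|g\|\le q_j$, then $\mathbb E(|Z_t(g)|-\tau_j/2)_+\le84\rho_j(j+2)^{-2}$.*

*Proof.* Part (i) follows from $P[|h|\mathbf 1\{|h|>L\}]\le L^{-1}P[h^2\mathbf 1\{|h|>L\}]$.

We use Bernstein's inequality in the following form. A mean of $t$ independent centered variables, with variance at most $v$ and absolute value at most $b$, exceeds $\sqrt{2vx/t}+bx/(3t)$ with probability at most $e^{-x}$. Take $x=y\ell_j$ with $y\ge1$. For $g$ as in (iii), this gives
$$\Pr\big(|Z_t(g)|>14y\rho_j\big)\le4(j+2)^{-y}.\tag{10}$$
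It also gives
$$\Pr\Big(\Big|\frac1N\sum_i\sigma_ic_j(X_i)\Big|>7y\rho_j\Big)\le2(j+2)^{-y},\qquad\Pr\big(\mathbb P_{\rm init}[c_j^2]>(2B+y)s_j^2\big)\le(j+2)^{-y}.$$
Summing the last two bounds over $j$ and integrating over $y\ge2$ proves (ii).

For (iii), the lower-tail inequality for nonnegative variables gives
$$\Pr\big(\mathbb P_{\rm init}[c_j^2]\le P[c_j^2]-x\big)\le\exp\Big(-\frac{Nx^2}{2P[c_j^4]}\Big)\le\exp\Big(-\frac{\ell_jx^2}{2s_j^2P[c_j^2]}\Big).$$
Take $x=P[c_j^2]/2+2s_j^2$. Outside an event of probability $(j+2)^{-2}$, we have $q_j^2\le5(s_j^2+\mathbb P_{\rm init}[c_j^2])$, and so $\tau_j/2\ge28\rho_j$. Thus $\mathbb E(28\rho_j-\tau_j/2)_+\le28\rho_j(j+2)^{-2}$. Integrating (10) gives $\mathbb E(|Z_t(g)|-28\rho_j)_+\le56\rho_j(j+2)^{-2}$. Adding the two bounds proves (iii). ∎

### A.4 Proof of Theorem 1

**Upper bound.** We have $|d_t(f;c_j)|\le\Psi_t(f)+\tau_j$. Apply (6) to $\{c_j\}_{j>J}$, and use Lemma 3(i) and (ii) with $|\hat\gamma-\gamma_0|\le3$. This gives
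$$\mathbb E\sup_{j>J}|P[h_j(\hat\gamma-\gamma_0)]|\le CB\bar\kappa_J/\sqrt n+\psi_n.\tag{11}$$
Take $J=0$, and bound $\psi_n$ by (7) and Lemma 3(ii). Each expansion $\alpha=\sum_ja_jh_j$ also converges in $L_2(P)$, and $\sum_j|a_j|\le1$. So the left side of (11) bounds $\mathbb E\,\mathrm{MAE}_{\mathcal A}(\hat\gamma)$.

**Lower bound.** Fix a finite $F\subset\mathcal A$ and bounded orthonormal functions $e_1,\dots,e_d\in L_2(\mu)$. Let $\Pi$ be the projection onto their span. Consider the submodel in which $X\sim\mu$ and $Y\in\{\pm1\}$ has conditional mean $\sum_l\beta_le_l(X)$. It is differentiable in quadratic mean at $\beta=0$, with identity information matrix. The targets are the linear functions $\sum_l\beta_l\int\alpha e_l\,d\mu$.

The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) bounds the limiting maximal risk, for any symmetric convex loss, from below by the risk of the efficient Gaussian limit. For the maximum norm over $F$, that risk is $\mathbb E\max_{\alpha\in F}|W(\Pi\alpha)|$. Bounded functions are dense in $L_2(\mu)$, so this can be made arbitrarily close to $w_\mu(F)$. Take the supremum over $F$. ∎

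### A.5 Proof of Theorem 2

**Efficiency.** Assume (a). The case of width zero is trivial. We apply Lemma 2 with $\mathcal A_0=\{h_j\}$, pairing $c_j$ with $h_j$ and $c_j/j$ with $h_j/j$.

Lemma 3 gives (C1), and it gives (C3) with $K_{h_j}=j$. The bounded function $\gamma_0-\bar\gamma$ can be approximated from the span of the dictionary in $L_2(\mu)$, and hence in $L_2(P)$. This gives (C4).

For (C2), fix $J\ge1$ and let $\Pi$ project onto the span of $h_1,\dots,h_J$ in $L_2(P)$. For $j\le J$ we have $\Pi h_j=h_j$ almost surely, so $\mathbb E|Z_t(c_j-\Pi h_j)|=o(n^{-1/2})$ by Lemma 3(i). For $j>J$, we split the tolerance equally between $Z_t(c_j)$ and $Z_t(\Pi h_j)$. Fix $J'>J$. There are three contributions.

- Summing Lemma 3(iii) over $j>J$ gives $\sqrt n\,\mathbb E\sup_{j>J}(|Z_t(c_j)|-\tau_j/2)_+\le C\kappa\sqrt B/J$.
- For the finitely many $j\in(J,J']$, truncate $\Pi h_j$ at $s_j\sqrt{N/\ell_j}$. This changes $Z_t(\Pi h_j)$ by $o(n^{-1/2})$ in mean. Since $P[c_j^2]\to P[h_j^2]$, we have $\|\Pi h_j\|\le\|h_j\|\le q_j$ for large $n$. Lemma 3(iii) then gives the same bound for these terms, up to $o(1)$.
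- For $j>J'$, expanding in an orthonormal basis of the range of $\Pi$ and using (4) gives $\sqrt n\,\mathbb E\sup_{j>J'}|Z_t(\Pi h_j)|\le\sqrt{48JB}\,\sup_{j>J'}s_j$. This tends to zero as $J'\to\infty$, uniformly in $n$.

Therefore
$$\limsup_n\sqrt n\,\mathbb E\sup_{j>J}\big(|Z_t(c_j-\Pi h_j)|-\tau_j\big)_+\le C\kappa\sqrt B/J.$$
Combining this with Lemma 3(ii) handles the zero-tolerance auditors:
$$\limsup_n\sqrt n\,\mathbb E\sup_{j>J}\frac{|Z_t(c_j-\Pi h_j)|}{j}\le C\kappa\sqrt B/J.$$
Letting $J\to\infty$ proves (C2).

Lemma 2 now gives consistency, and $\mathbb E|\Delta_n(h_j)|\to0$ for each $j$. By (7), (11) and a variance bound for the sample mean, $\sup_{n,j}\mathbb E|\Delta_n(h_j)|<\infty$. For $\alpha=\sum_ja_jh_j$, dominated convergence yields
$$\mathbb E|\Delta_n(\alpha)|\le\sum_j|a_j|\,\mathbb E|\Delta_n(h_j)|\to0.$$

**Weak convergence.** The finite-dimensional distributions converge by the central limit theorem. Fix coefficients $a_j(\alpha)$ for each $\alpha$. By (11) and $\sqrt n\,\psi_n\to0$, the error process is within $CB\bar\kappa_J+o(1)$, in expected supremum norm, of
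$$\alpha\mapsto\sum_{j\le J}a_j(\alpha)\sqrt n\,P[h_j(\hat\gamma-\gamma_0)].$$
For each $J$, this is a tight sequence in a finite-dimensional subspace of $\ell^\infty(\mathcal A)$. If $\kappa_j\to0$, asymptotic tightness follows, and with it weak convergence.

**The equivalence.** Taking $\hat\gamma_{\rm init}=0$ above and in Theorem 1 shows that (a) implies (b) and (c). The lower bound in Theorem 1 shows that (b) implies (a).

Assume (c), and take $X\sim\mu$ with $Y$ an independent uniform sign. By efficiency, the errors scaled by $\sqrt n$ converge in law to $W$ on every finite $F\subset\mathcal A$. Since $\mathrm{MAE}_{\mathcal A}=O_P(n^{-1/2})$, the portmanteau theorem gives an $M$ such that
$$\Pr\Big(\max_{\alpha\in F}|W(\alpha)|\le M\Big)\ge3/4\quad\text{for every finite }F\subset\mathcal A.$$
Taking singletons shows that $\|\alpha\|_{L_2(\mu)}\le M$. The maximum thus has median at most $M$, and by the Gaussian Poincaré inequality it has variance at most $M^2$. Its mean is at most $2M$, which proves (a). ∎

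### A.6 Proofs of Theorem 3 and Corollary 1

**Theorem 3.** The multiaccuracy bound follows from (6) and (7). For the expansion, apply Lemma 2 with $\mathcal A_0=\mathcal A$ and $\bar c=c$. Only (C2) needs an argument.

Let $\mathcal A_\eta=\{\alpha-\alpha':\alpha,\alpha'\in\mathcal A,\ \|\alpha-\alpha'\|<\eta\}$. An $L_2$-bounded Donsker class is totally bounded in $L_2(P)$, and
$$\omega(\eta):=\limsup_N\sqrt N\,\mathfrak R_N(\mathcal A_\eta)\to0\quad\text{as }\eta\to0$$
(van der Vaart and Wellner, 1996, Lemma 2.3.6 and Corollary 2.3.12).

Let $\Pi$ project onto the span of a finite $\eta$-net of $\mathcal A$. Almost surely, every $\alpha-\Pi\alpha$ equals $c-\Pi c$ for some $c\in\mathcal A_\eta$. Moreover,
$$\lim_N\sqrt N\,\mathfrak R_N(\Pi\mathcal A_\eta)=w_{P_X}(\Pi\mathcal A_\eta)\le w_{P_X}(\mathcal A_\eta)\le\omega(\eta).$$
The first and last steps use the finite-dimensional central limit theorem. The middle step is Jensen's inequality, conditioning the Gaussian process on its values on the range of $\Pi$. By (4), the limit superior in (C2) is at most $48\,\omega(\eta)$. This proves (C2).

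Lemma 2 gives $\mathbb E|\Delta_n|\to0$ at each net point, and $\sqrt n\,\psi_n\to0$. On $\mathcal A_\eta$ we have $|d_t|\le2\Psi_t$. So (6) and symmetrization give $\limsup_n\mathbb E\sup_{\mathcal A_\eta}|\Delta_n|\le C\omega(\eta)$. Let $\eta\to0$. ∎

**Corollary 1.** Write $\mathbb P_{{\rm out},k}$ for the mean over the hold-out fold of rotation $k$. Then
$$\hat\theta-\theta_\alpha(\gamma_0)=(\mathbb P_n-P)[m(\gamma_0,X)]+P[\alpha(\hat\gamma-\gamma_0)]+\frac14\sum_k(\mathbb P_{{\rm out},k}-P)[m(\hat\gamma^{(k)}-\gamma_0,X)].$$
Given $\hat\gamma^{(k)}$, the $k$th summand is centered, with variance at most $K\|\hat\gamma^{(k)}-\gamma_0\|^p/N$. This is $o_P(1/n)$ by Lemma 2. The middle term is $\mathbb P_n[\alpha(Y-\gamma_0)]+o_P(n^{-1/2})$. The two leading terms are uncorrelated, and the central limit theorem gives the result. ∎

### A.7 Proof of Proposition 2

**Construction.** Let $Y$ be a uniform sign independent of $X$, so that $\gamma_0=0$. For $k\ge1$, put $n_k=8^{k^2}$ and $M_k=2^{-k-1}n_k$. Level $k$ of the covariate space consists of an atom $z_k$ of mass $2^{-k-1}$, and atoms $(k,j,u)$ of mass $1/(2n_k)$ for $1\le j\le M_k$ and $u\in\{1,2\}$. The RKHS consists of the functions
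$$g(z_k)=n_k^{-1/3}b_k,\qquad g(k,j,u)=u(\beta_{k0}+\beta_{kj}),$$
with the norm induced by the $\ell_2$ norm of the coefficients. Its kernel is bounded by $8$.

Let $\alpha'$ have coefficients $b_k=2^{-k}$, and let $\alpha''$ have coefficients $\beta_{k0}=2^{-k}$, all other coefficients being zero. At $n=n_k$, put $\delta=2^{-k}=n^{-o(1)}$. Let $r=-\hat\gamma_{\rm init}$ vanish off level $k$, with
$$r(z_k)=r(k,j,1)=\delta,\qquad r(k,j,2)=-\delta/2.$$
At other sample sizes, take $\hat\gamma_{\rm init}=0$.

Given the covariates, the error for $\alpha$ is symmetric about $P[\alpha(g-r)]$, where $g$ is the ridge fit to the noiseless values $r(X_i)$. It suffices to bound this center from below. One of the next two cases occurs for infinitely many $k$.

**Large penalty.** If $\lambda\ge n^{1/3}$, then $g(z_k)\le\delta/2$. Hence $|P[\alpha'(g-r)]|\ge\delta^3n^{-1/3}/4$.

**Small penalty.** Let $\lambda<n^{1/3}$. Let $A_j$ and $B_j$ be the numbers of observations at $(k,j,1)$ and $(k,j,2)$, and put $S_j=A_j+4B_j$. The normal equations give $\beta_{k0}=\sum_{j\ge1}\beta_{kj}$ and
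$$\beta_{k0}=\delta\,\frac{\sum_j(A_j-B_j)/(S_j+\lambda)}{1+\sum_jS_j/(S_j+\lambda)}.$$
The denominator is at most $5n/(1+\lambda)$. The pair $(A_j,B_j)$ is exchangeable, and equals $(1,0)$ with probability at least $1/(2e)$. Therefore
$$\mathbb E\frac{A_j-B_j}{S_j+\lambda}=\frac32\,\mathbb E\frac{(A_j-B_j)^2}{(A_j+4B_j+\lambda)(B_j+4A_j+\lambda)}\ge\frac1{C(1+\lambda)^2}.$$
Changing one observation changes the numerator by at most $10/(1+\lambda)$. By the Efron–Stein inequality, the ratio of its standard deviation to its mean is at most $C(1+\lambda)/(\delta\sqrt n)\to0$. So $\beta_{k0}\ge\delta^2/\{C(1+\lambda)\}$ with probability tending to one. Since $P[\alpha''r]=0$, on this event
$$P[\alpha''(g-r)]=\frac{5\delta(M_k+1)}{2n}\beta_{k0}\ge\frac{\delta^4}{Cn^{1/3}}.\qquad∎$$

### A.8 Proof of Proposition 3

**Construction.** Let $m_1=4$ and $m_{k+1}=m_k^3$. A *path* is a sequence $\omega$ with $\omega_k\in\{1,\dots,2^{m_k}\}$. Covariates are triples $(k,v,z)$, where $v$ is a path prefix of length $k-1$ and $z$ is a vector of $2^{m_k}$ signs. Let $\mathcal A$ consist of the functions
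$$\alpha_\omega(k,v,z)=z_{\omega_k}\mathbf 1\{v=\omega_{<k}\}.$$

For a path $\omega$ and a sign sequence $s$, define $P_{\omega,s}$ as follows. Level $k$ has probability $1/m_k$. On that level, $v=\omega_{<k}$, the vector $z$ is uniform, and $Y=s_kz_{\omega_k}$. The remaining mass sits at one extra point, where $Y$ and all representers vanish.

Under $P_{\omega,s}$, the functions $\sqrt{m_k}\,z_j\mathbf 1\{\text{level}=k\}$ are orthonormal. Let $g_{kj}$ be the corresponding independent standard normals. A representer $\alpha_{\omega'}$ vanishes almost surely beyond the first level at which $\omega'$ differs from $\omega$. Hence
$$w_{P_X}(\mathcal A)\le\sum_km_k^{-1/2}+\mathbb E\sup_k\Big(m_k^{-1/2}\max_j|g_{kj}|\Big).$$
The $k$th variable in the supremum has mean at most $2$ and standard deviation at most $m_k^{-1/2}$. The width is therefore finite.

**Lower bound.** Draw $(\omega,s)$ with independent uniform coordinates, and take $n=m_k^2/4$. With probability tending to one, no observation lies above level $k$, and at most $m_k/2$ lie at level $k$.

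On this event, condition on the data, on any randomness in the predictor, and on $(\omega_{<k},s_{<k})$. Then $(\omega_k,s_k)$ is uniform over the pairs consistent with the level-$k$ observations. Given only the number $i\le m_k/2$ of those observations, the count of consistent coordinates other than $\omega_k$ is $\mathrm{Binomial}(2^{m_k}-1,2^{-i})$ for each sign. So, in probability, both counts diverge and their ratio tends to one. In particular, $s_k$ is asymptotically a fair sign under the conditioning.

For a uniformly bounded predictor $\tilde\gamma$, the error for $\alpha_\omega$ equals
$$\Gamma+m_k^{-1}\big\{\mathbb E_z[z_{\omega_k}\tilde\gamma(k,\omega_{<k},z)]-s_k\big\}+O(m_{k+1}^{-1}),$$
where $\Gamma$ collects the lower levels and is fixed by the conditioning. Since $\omega_k$ is spread over a diverging number of coordinates, Bessel's inequality shows that the inner expectation is $o_P(1)$. The absolute error is therefore at least $1/(2m_k)=1/(4\sqrt n)$ with probability at least $1/2-o(1)$.

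Here $Y=\gamma_0(X)$, so efficiency for $\alpha_\omega$ at $P_{\omega,s}$ means that this error is $o_P(n^{-1/2})$. If that held for every $(\omega,s)$, dominated convergence would contradict the preceding bound. ∎
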